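# Low-Rank Matrices in Random Subspaces: Algorithms, Thresholds & Block Term Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We give polynomial-time algorithms for finding matrices of rank $r$ planted in an $m$-dimensional subspace of $\mathbb R^{n\times n}$. Earlier guarantees need $r$ or $m$ to be constant, or $mr=O(n)$. We show that an arbitrary matrix of rank $r$, hidden among Gaussian matrices, can be recovered exactly when $m$ is a polylogarithmic factor below
$$m_*=(n^2/r)^{1/j},\qquad j=\lfloor n/(n-r)\rfloor ,$$
and that low-degree polynomials fail above $m_*$. Here $j$ is fixed and $r/n$ stays away from the jumps at $1/2,2/3,3/4,\ldots$ We also recover an entire basis of random low-rank matrices. This computes random rank-$(r,r,1)$ block term decompositions with total rank $mr$ up to $n^2/\operatorname{polylog}n$. The algorithms diagonalize a matrix of free cumulants and then solve a convex program.

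## 1 Introduction

Finding a sparse vector in a subspace is a basic step in unsupervised learning, notably in dictionary learning (Spielman et al., 2012). Given an orthonormal basis $y_1,\ldots,y_m\in\mathbb R^N$, one usually considers
$$\max_{|w|=1}\ \|w_1y_1+\cdots+w_my_m\|_{\ell_4}. \tag{1}$$
Suppose the subspace is spanned by random vectors and one vector of small density $\rho$. Relaxations of (1) then succeed roughly when $\rho m\ll\sqrt N$, and low-degree polynomials fail beyond this point (Barak et al., 2014; Hopkins et al., 2016; Mao and Wein, 2021).

### 1.1 From sparse vectors to low-rank matrices

Replacing sparsity by rank gives the *minrank* and *low-rank basis* problems. We are given a matrix subspace and must find its low-rank elements. A main application is the block term decomposition (De Lathauwer, 2008)
$$\mathcal T=\sum_{a=1}^m (A_aB_a^T)\otimes c_a,\qquad A_a,B_a\in\mathbb R^{n\times r}. \tag{2}$$
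This model describes mixtures of low-rank sources. It also describes the trilinear map of a linear cross-attention layer with $m$ heads of dimension $r$. If the $c_a$ are linearly independent, decomposing $\mathcal T$ amounts to finding the low-rank basis of the span of its slices.

### 1.2 Known result: algebraic methods handle small rank or small total rank

Nakatsukasa et al. (2017) proposed an algorithm for the low-rank basis problem and analyzed its local convergence. Johnston et al. (2023) recover generic planted matrices for $m\le c_rn^2$, in time $n^{O(r)}$. Dastidar et al. (2025) sharpened the case $r=1$. The algebraic methods for (2) need a matrix side of order $mr$ (De Lathauwer, 2008; Domanov and De Lathauwer, 2020). The minrank algorithm of Koiran and Oliveira (2025) allows large ranks, under direct sum conditions that force $mr\le n$.

To our knowledge, polynomial-time recovery was open whenever $r$ and $m$ both grow and $mr\gg n$, even for random instances.

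### 1.3 Our contribution: From minors to free cumulant matrices

Rank at most $r$ is defined by equations of degree $r+1$. We use free cumulants of bounded degree instead. Wu and Nadakuditi (2019) showed that the maximizers of a free cumulant over linear combinations separate freely independent variables. Their guarantee concerns exact freeness, which arises as $n\to\infty$ with $m$ fixed, and it assumes that a global maximizer can be found.

We evaluate this contrast at *complex* coefficients, although the data are real. It then becomes a Hermitian form, as classical cumulants do in Cardoso and Souloumiac (1993). We control this form in operator norm when $m$ grows polynomially with $n$, so the maximization becomes an eigenvalue problem.

The choice of form matters. Grouping adjacent factors of $\frac1n\operatorname{Tr}(Y_aY_b^TY_cY_d^T)$ gives a Gram matrix of $m^2$ vectors in dimension $n^2$, whose norm is at least of order $m^2/n^2$. The Hermitian form groups opposite factors, and these traces then contribute only about $m/n$.

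### 1.4 Our main finding: the threshold is a staircase

A planted matrix is identifiable whenever $m\le(n-r)^2$. Table 1 gives the range in which we find it efficiently (Theorem 1). Beyond this range, low-degree polynomials fail (Theorem 3).

**Table 1.** Thresholds for an arbitrary planted matrix, up to logarithmic factors.

| Rank | Threshold for $m$ | Highest cumulant used |
|---|---|---|
| $r/n<1/2$ | $n^2/r$ | $\kappa_4$ |
| $1/2<r/n<2/3$ | $n^{1/2}$ | $\kappa_8$ |
| $(j-1)/j<r/n<j/(j+1)$, $j\ge2$ | $n^{1/j}$ | $\kappa_{4j}$ |

### 1.5 Insight: a large kernel is visible in a few cumulants

The symmetrized singular values of a Gaussian matrix follow the semicircle law. A distribution sharing its first $4j$ moments can put mass at most $1/(j+1)$ at zero. A larger kernel must therefore show up in one of $\kappa_4,\ldots,\kappa_{4j}$. Conversely, any mass below $1/j$ is compatible with the first $4j-2$ moments. These two facts produce the steps in Table 1.

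### 1.6 Discussion: In what sense is the threshold sharp?

Our lower bound concerns low-degree polynomials, a standard restricted model for planted problems (Kunisky et al., 2019). It is not an unconditional bound on running time. It applies to one planted matrix with unfavorable singular values, and other spectra can be easier. For example, Gaussian factors can be recovered up to $m\approx n^2/r$ even when $r>n/2$ (Corollary 1).

### 1.7 Organization

Section 2 states the algorithms and results, and Section 3 lists open problems. Appendix A collects the random matrix tools. Appendices B and C contain the proofs.

## 2 Main result: Recovery guarantees and their limits

### 2.1 Setup and assumptions

Write $\operatorname{tr}=\frac1n\operatorname{Tr}$ and $\langle X,Y\rangle=\operatorname{tr}XY^T$. Schatten norms are normalized, so $\|X\|_p^p=\operatorname{tr}(XX^*)^{p/2}$. The operator norm is $\|\cdot\|$, the unnormalized Frobenius norm is $\|\cdot\|_F$, and $[X]_r$ is a best rank-$r$ approximation of $X$.

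A *Ginibre* matrix has independent $N(0,1/n)$ entries. A random matrix is *bi-invariant* if multiplying it on either side by an orthogonal matrix preserves its law.

Constants may depend on the fixed parameters $j,k,\gamma$. The notation $\tilde O$ hides a power of $\log n$, and "w.h.p." means with probability $1-o(1)$ as $n\to\infty$.

We count arithmetic operations. *Exact recovery* means that the unique solution of the final convex program is a multiple of the planted matrix. By Lemma 3, accuracy $\zeta$ then costs time $\operatorname{poly}(n,\log(1/\zeta))$.

### 2.2 Free cumulant matrices

Put $\mu_k(X)=\operatorname{tr}(XX^*)^k$. The free cumulants of the symmetrized singular values (Nica and Speicher, 2006) are defined by
$$\mu_k=\sum_{\pi}\prod_{B\in\pi}\kappa_{|B|}, \tag{3}$$
where $\pi$ runs over the non-crossing partitions of $\{1,\ldots,2k\}$ with even blocks. Thus $\kappa_{2k}-\mu_k$ is a polynomial in $\mu_1,\ldots,\mu_{k-1}$, homogeneous of weight $k$ when $\mu_i$ has weight $i$. For example, $\kappa_4=\mu_2-2\mu_1^2$.

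Let $Y_1,\ldots,Y_m$ be an orthonormal basis of a subspace $\mathcal U$, and write $Y(w)=\sum_aw_aY_a$. The *cumulant matrix* $K_k$ is the unique operator on $\operatorname{Sym}^k(\mathbb C^m)$ with
$$\kappa_{2k}(Y(w))=(w^{\otimes k})^*K_k\,w^{\otimes k}\qquad(w\in\mathbb C^m).$$
It is real and symmetric, and it can be computed in time $n^{O(k)}$. We extend it by zero to the full tensor power.

**Proposition 1.** *Let $k\ge2$ and $m\le n^{2/k}$. Let $\mathcal U$ be spanned by a fixed $X$ with $\|X\|_2=1$ and $m-1$ independent Ginibre matrices. W.h.p. there is a real unit vector $x$, not depending on $k$, with $\|Y(x)-X\|_2=o(1)$ and*
$$\|K_k-\kappa_{2k}(X)(xx^T)^{\otimes k}\|=\tilde O\big(m^{k/2}/n+n^{-1/(2k)}\big)\,\mu_k(X).$$

**Proposition 2.** *Let $\mathcal U$ be spanned by independent bi-invariant matrices $X_1,\ldots,X_m$ with deterministic singular values. Assume that $\|X_a\|_2=1$, that $\mu_2(X_a)\le\Lambda\le n$, and that $\theta:=m/(n\Lambda)\le(\log n)^{-C}$ for a large constant $C$. W.h.p. there are real orthonormal vectors $x_a$ with $\max_a\|Y(x_a)-X_a\|_2=o(1)$ and*
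$$\Big\|K_2-\sum_a\kappa_4(X_a)(x_ax_a^T)^{\otimes2}\Big\|=\tilde O(\sqrt\theta+n^{-1/2})\,\Lambda=o(\Lambda).$$

### 2.3 Recovering an arbitrary planted matrix

Both algorithms end with the following program, the matrix form of the rounding step of Demanet and Hand (2014) and Barak et al. (2014):
$$\text{minimize }\|Z\|_1\quad\text{subject to }Z\in\mathcal U,\ \ \langle Z,Y(u)\rangle=1. \tag{4}$$

**Algorithm 1.** Let $c_0=c_0(j,\gamma)$ be the constant of Lemma 2.

1. Find the least $k\in\{2,\ldots,2j\}$ with $\|K_k\|\ge c_0$.
2. Take an eigenvector of $K_k$ whose eigenvalue has largest modulus. Reshape it to size $m\times m^{k-1}$ and let $u$ be its top left singular vector.
3. Return the solution of (4).

**Theorem 1 (One planted matrix).** *Fix an integer $j\ge1$ and $\gamma>0$. There is a constant $C$ such that the following holds whenever*
$$\frac{j-1}{j}\le\frac rn\le\frac j{j+1}-\gamma,\qquad m\le\frac{m_*}{\log^Cn}.$$
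*Let $X$ be any fixed matrix with $\|X\|_2=1$ and $\xi:=\|X-[X]_r\|_2\le c_0$. Let $\mathcal U$ be spanned by $X$ and $m-1$ independent Ginibre matrices. W.h.p., given any basis of $\mathcal U$, Algorithm 1 returns in polynomial time a multiple of a matrix $\widehat X$ with $\|\widehat X-X\|_2\le C\xi$. In particular, recovery is exact if $\operatorname{rank}X\le r$.*

### 2.4 Recovering a low-rank basis

Steps 2 and 3 below adapt the rounding method of Schramm and Steurer (2017). We identify $\mathbb R^m\otimes\mathbb R^m$ with $\mathbb R^{m\times m}$ under the Frobenius norm.

**Algorithm 2.**

1. Let $\Pi$ be the spectral projector of $K_2$ for the eigenvalues of modulus at least $\gamma n/(2r)$.
2. By semidefinite programming, find a linear map $T$ on $\mathbb R^{m\times m}$ with $\|T-\Pi\|\le10^{-3}$ such that the matrices $T_{bc}=T(e_be_c^T)$ satisfy $\sum T_{bc}T_{bc}^T\preceq2I$ and $\sum T_{bc}^TT_{bc}\preceq2I$.
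3. Repeat $n^{C}$ times: draw a standard Gaussian $g\in\mathbb R^{m\times m}$, and let $v$ be the top left singular vector of $T(g)$. Keep $v$ if $\|\Pi(vv^T)\|_F\ge0.96$.
4. For each kept $v$, solve (4) with $u$ the top left singular vector of $\Pi(vv^T)$. Return the solutions, up to scaling.

**Theorem 2 (Many planted matrices).** *Fix $\gamma>0$. Let $r\le(1-\gamma)n$ and $mr\le n^2/\log^Cn$ for a large constant $C$. Let $X_1,\ldots,X_m$ be independent, with $X_a$ Ginibre for $a>s$. For $a\le s$, let $X_a$ be bi-invariant with*
$$\|X_a\|_2=1,\quad\operatorname{rank}X_a\le r,\quad \mu_2(X_a)\le\frac n{\gamma r},\quad|\kappa_4(X_a)|\ge\frac{\gamma n}r. \tag{5}$$
*W.h.p., given any basis of $\operatorname{span}(X_1,\ldots,X_m)$, Algorithm 2 returns exactly $X_1,\ldots,X_s$, up to order and scaling, in polynomial time. The case $s=m$ is allowed.*

**Remark 1.** Every unit matrix of rank at most $r$ has $\mu_2\ge n/r$. So the third condition in (5) says that the effective rank is of order $r$. The fourth is automatic when $r\le(1/2-\gamma)n$.

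**Corollary 1 (Block term decomposition).** *In (2), let the $A_a,B_a$ be independent standard Gaussian matrices, and let the $c_a$ be any linearly independent vectors. If $r\le(1-\gamma)n$ and $mr\le n^2/\log^Cn$, then w.h.p. all $m$ terms can be recovered exactly in polynomial time.*

For example, at $r=n/10$ we recover $n/\operatorname{polylog}n$ terms, whereas the direct sum condition allows ten.

### 2.5 The low-degree limit

Under $\mathbb Q$, we observe independent Ginibre matrices $G_1,\ldots,G_m$. Under $\mathbb P$, we observe
$$G_a+u_a\big(X-G(u)\big),\qquad a=1,\ldots,m.$$
Here $G(u)=\sum_au_aG_a$, the vector $u$ is uniform on the sphere, and $u,X,G$ are independent. After a rotation of the labels, this tuple consists of $X$ and $m-1$ Ginibre matrices. Define
$$\operatorname{Adv}_D=\sup_{\deg f\le D}\frac{\mathbb E_{\mathbb P}f}{(\mathbb E_{\mathbb Q}f^2)^{1/2}}.$$

**Theorem 3 (Matching lower bound).** *Fix $j=\lfloor n/(n-r)\rfloor$ and $\gamma>0$. If $j\ge2$, assume that $r/n\ge(j-1)/j+\gamma$. There is a bi-invariant $X\ne0$ of rank at most $r$ such that $\operatorname{Adv}_D=1+o(1)$ whenever $D\le\sqrt n$ and $D^3m_*=o(m)$.*

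**Remark 2.** The matrices of rank at most $r$ form a variety of codimension $(n-r)^2$. If $m\le(n-r)^2$, a Ginibre matrix almost surely avoids the sum of this variety and any fixed $(m-1)$-dimensional space. Hence the planted matrix is unique up to scaling, and the null subspace has no nonzero element of rank at most $r$. In this range, exact recovery implies detection.

## 3 Conclusions and Open Problems

Free cumulants of bounded order find planted matrices whose rank is any fixed fraction of $n$ below one. For an arbitrary planted matrix, they reach the low-degree threshold up to logarithmic factors.

### 3.1 Open Problem: The jumps and small corank

Our bounds do not match when $r/n$ tends to some $j/(j+1)$. They also do not cover $n-r=o(n)$, where the order of the cumulants must grow.

### 3.2 Open Problem: Unequal ranks

Theorem 2 needs comparable effective ranks. It would be useful to remove this assumption, and to prove a lower bound for the case $s=m$.

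## Appendix A. How large is a matrix of random traces?

### A.1 A bound through flattenings

We use the iterated noncommutative Khintchine inequality (Haagerup and Pisier, 1993; Bandeira et al., 2024, Theorem 2.4). Let
$$M=\sum g^{(1)}_{i_1}\cdots g^{(q)}_{i_q}A_{i_1\ldots i_q},$$
where the $g^{(t)}$ are independent standard Gaussian vectors, $q$ is fixed, and all dimensions are polynomial in $n$. A *flattening* of the coefficient array appends each $i_t$ to either the row index or the column index. The inequality says that $\mathbb E\|M\|$ is at most $O(\log^{q/2}n)$ times the largest norm of a flattening.

A *letter* is a family $(Z_a)_{a\le m}$ of independent random $n\times n$ matrices. Its two matrix indices are its *legs*. Suppose $M$ is obtained by contracting the legs of $q$ independent letters with a deterministic array $\mathcal A$, which may have further row and column indices. Each label $a$ is part of the row index or the column index of $M$. We call that side the letter's *home*.

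**Lemma 1.** *Suppose every $Z_a$ is bi-invariant, with deterministic singular values and $\|Z_a\|_2\le1$. Then*
$$\mathbb E\|M\|=\tilde O\Big(\max\ n^{-q/2}m^{y/2}\|\mathcal A_{\rm flat}\|\Big).$$
*The maximum is over the assignments of the $2q$ legs to the two sides. Here $\mathcal A_{\rm flat}$ is the resulting flattening, and $y$ counts the letters with both legs at home. For Ginibre letters the same bound holds, and only assignments that keep each letter's legs together are needed.*

*Proof.* A Ginibre letter is one Gaussian vector. It multiplies the coefficient array by the tensor factor $n^{-1/2}\delta_{aa'}$. This factor has norm $\sqrt{m/n}$ if the vector is placed at home, and $n^{-1/2}$ otherwise.

In the bi-invariant case, write $Z_a=O_a\Delta_aO_a'$ with independent Haar factors. The orthogonal polar factor $O$ of a Ginibre matrix $G$ is Haar, and $\mathbb E[G\mid O]=(\mathbb E\|G\|_1)O$. The scalar is bounded below by an absolute constant. By Jensen's inequality, we may replace $Z_a$ by $G_a\Delta_aG_a'$ at a constant cost.

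The letter now consists of two Gaussian vectors, each carrying one leg. Its tensor factor is $n^{-1}\mathbf 1_{a=a'=a''}(\Delta_a)_{ii'}$. If both vectors are at home, this factor has norm at most $\sqrt{m/n}$. Otherwise it is block diagonal in $a$, with norm at most $\max_a\|\Delta_a\|_F/n\le n^{-1/2}$. ∎

We also apply Lemma 1 when up to four labels range over *distinct* members of one independent family. To do so, color the members independently with four colors and keep the entries whose $t$-th label has color $t$. The original matrix is a constant multiple of the average over colorings. For each coloring the classes are independent, and we may condition on one class and absorb it into $\mathcal A$.

Markov's inequality turns these expectation bounds into w.h.p. bounds. We also use that an $L$-Lipschitz function on $SO(n)$ or $SO(n)^2$, in the Frobenius metric, deviates from its mean by $t$ with probability at most $2e^{-cnt^2/L^2}$ (Meckes, 2019). The functions to which we apply this have the same law on every component of the orthogonal group.

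### A.2 Hermitian forms and changes of basis

For a polynomial $f$ of bidegree $(k,k)$ in $(w,\bar w)$, let $\|f\|_{\rm H}$ be the norm of its operator on $\operatorname{Sym}^k(\mathbb C^m)$. If $f=(w^{\otimes k})^*Mw^{\otimes k}$ for some matrix $M$, then this operator is a compression of $M$. Hence $\|f\|_{\rm H}\le\|M\|$. Taking tensor products gives $\|fg\|_{\rm H}\le\|f\|_{\rm H}\|g\|_{\rm H}$.

Let $X_1,\ldots,X_m$ have Gram matrix $\Gamma$ with $\|\Gamma-I\|\le1/2$. Every orthonormal basis of their span has the form $Y(w)=X(\Gamma^{-1/2}Rw)$ with $R$ orthogonal. Put $x_a=R^Te_a$. Then $\|Y(x_a)-X_a\|_2=O(\|\Gamma-I\|)$, and composing $f$ with $\Gamma^{-1/2}$ changes it by $O(\|\Gamma-I\|)\|f\|_{\rm H}$.

In both propositions, $\|\Gamma-I\|=\tilde O(\sqrt m/n)$. For Proposition 1 this is the standard Gaussian singular value bound. For Proposition 2 it is shown below. It therefore suffices to estimate the forms in the original spanning matrices.

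## Appendix B. Proofs of Propositions 1 and 2

### B.1 Proof of Proposition 1

Write $w=(t,v)$, so that the linear combination is $tX+G(v)$. Put $H=\|X\|_{2k}\ge1$ and $\epsilon=m^{k/2}/n\le1$. Then $\sqrt m\le n^{1/k}$ and $\|X\|\le n^{1/(2k)}H$. By Hölder's inequality, a product $W$ of $\ell$ factors $X$ or $X^T$ satisfies
$$\|W\|\le n^{\ell/(2k)}H^\ell,\qquad\|W\|_2\le n^{(\ell-k)_+/(2k)}H^\ell. \tag{6}$$

Fix $i\le k$ and expand $\mu_i(tX+G(v))$ by Wick's formula. A term, or *diagram*, is formed as follows. Choose $X$ or $G$ at each of the $2i$ positions, replace $p$ disjoint pairs of $G$'s by their covariances, and take the Wick product of the other $G$'s.

A pair of positions of opposite parity gives the scalar $|v|^2$. A pair of equal parity gives $v^Tv$ or its conjugate. The traces change according to
$$\mathbb E\operatorname{Tr}(GAG^TB)=\frac{\operatorname{Tr}A\operatorname{Tr}B}n,\qquad \mathbb E\operatorname{Tr}(GAGB)=\mathbb E\operatorname{Tr}(GA)\operatorname{Tr}(GB)=\frac{\operatorname{Tr}A^TB}n. \tag{7}$$
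So a diagram has $\tau\le p+1$ traces. Equality holds exactly when the pairs are non-crossing and each joins opposite parities.

**Leading diagrams.** These have $\tau=p+1$ and no unpaired $G$. Each equals $|v|^{2p}$ times a product of moments of $tX$, one for each region cut out by the pairs.

Expand these moments by (3). We obtain every non-crossing partition with even blocks, with some two-element blocks marked as Gaussian. The sum $\mu_i^\circ$ of the leading diagrams is therefore given by (3) with the cumulants
$$\kappa_{2\ell}^\circ=|t|^{2\ell}\kappa_{2\ell}(X)+|v|^2\mathbf 1_{\ell=1}. \tag{8}$$
Also $\|\mu_i^\circ\|_{\rm H}=O(H^{2i})$.

**Other diagrams.** Let $e$ be the number of $X$'s. Let $\tau'$ be the number of traces containing an unpaired $G$, and put $b=p+1-\tau+\tau'\ge1$. Normalizing the other traces leaves the prefactor $n^{-b}$. Each such normalized trace with $\ell$ factors is at most $H^\ell$.

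We may make the unpaired letters independent at a constant cost. This follows from Jensen's inequality and the identity
$${:}g_{i_1}\cdots g_{i_q}{:}\ =q^{q/2}\,\mathbb E\big[g^{(1)}_{i_1}\cdots g^{(q)}_{i_q}\,\big|\,g\big],\qquad g=q^{-1/2}\textstyle\sum_tg^{(t)}.$$
Now apply the Ginibre case of Lemma 1. The array $\mathcal A$ is the tensor product of the words $W$ between consecutive letters. After we distribute the factor $n^{-q/2}$, a word contributes $\|W\|_2$ if its two neighbors are on the same side, and $n^{-1/2}\|W\|$ otherwise. The number of words of the second kind is even, say $2h$.

Each letter at home contributes $\sqrt m$. So does each pair of equal parity, since $v^Tv$ is represented by a vector of norm at most $\sqrt m$. The factors $|v|^2,t,\bar t$ have representations of norm at most one. Apart from $H^e$ and logarithms, the bounds are as follows.

- Suppose $b+h\ge2$. By (6), the bound is $n^{-2}m^{(2k-e)/2}n^{e/(2k)}$. This equals $\epsilon^2$ if $e=0$, and is at most $n^{-e/(2k)}$ otherwise.
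- Suppose $b=1$, $h=0$ and $\tau'=0$. There are at most $k$ pairs and no letters, so the bound is $\epsilon$.
- Suppose $b=1$, $h=0$ and $\tau'=1$. There is no pair of equal parity, and all letters are on one side. So at most $k$ letters are at home. If every word has length at most $k$, the bound is $\epsilon$. Otherwise exactly one word has length $\ell>k$, and the bound is
$$n^{-1}m^{(2k-\ell)/2}n^{(\ell-k)/(2k)}\le n^{-(\ell-k)/(2k)}.$$

Hence $\|\mu_i-\mu_i^\circ\|_{\rm H}=\tilde O(\epsilon+n^{-1/(2k)})H^{2i}$ for all $i\le k$. Since $\kappa_{2k}$ is a polynomial of weight $k$ in the moments, submultiplicativity and (8) finish the proof. ∎

### B.2 Proof of Proposition 2

Let $W_a,W_a'$ be functions of $X_a$. Lemma 1, with $\mathcal A$ block diagonal in $a$, gives
$$\max_a\big|(\operatorname{tr}W_aX_b^T)_{b\ne a}\big|=\tilde O\Big(\frac{\sqrt m}n\|W\|_2\Big), \tag{9}$$
$$\max_a\big\|(\operatorname{tr}W_aX_cW_a'X_d^T)_{c,d}\big\|=\tilde O\Big(\frac{\sqrt m}n\|W\|_2\|W'\|_2+\frac m{n^2}\|W\|\|W'\|\Big). \tag{10}$$
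In (10), an entry is set to zero unless $a,c,d$ are distinct. The norms on the right denote deterministic bounds valid for all $a$. The last term comes from $y=2$, where both $W$ and $W'$ join opposite sides. The other cases use the Frobenius norm of a block of $\mathcal A$.

The same computation without $a$, and with $W=W'=I$, gives $\|\Gamma-I\|=\tilde O(\sqrt m/n)=\tilde O(\sqrt\theta)$.

The form $\mu_2(X(w))$ is represented by
$$M_{(a,c),(b,d)}=\operatorname{tr}X_aX_b^TX_cX_d^T.$$
Split $M$ according to the 15 equality patterns of the labels, taken in the cyclic order $a,b,c,d$. Rotations of a pattern are equivalent after transposition. We use $m/n=\theta\Lambda$ and $\|X_a\|\le(n\Lambda)^{1/4}$.

1. *All labels equal.* This part is $\sum_a\mu_2(X_a)|w_a|^4$.

2. *Two adjacent pairs.* The entry $\operatorname{tr}X_aX_a^TX_cX_c^T$ has mean one and is $2\Lambda$-Lipschitz in the Haar factor of $X_c$. Each pattern has at most one entry per row and column. The two patterns give $2\sum_{a\ne c}|w_a|^2|w_c|^2$, with error $\tilde O(\Lambda/\sqrt n)$.

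3. *Exactly three labels equal.* Use (9) with $W_a=X_aX_a^TX_a$, so that $\|W_a\|_2\le n^{1/4}\Lambda^{3/4}$. The norm is $\tilde O(\sqrt\theta\,\Lambda(\Lambda/n)^{1/4})$.

4. *Only one adjacent pair.* Use (10) with $W_a=X_aX_a^T$ and $W_a'=I$. The norm is $\tilde O(\sqrt{m\Lambda}/n+m\sqrt\Lambda/n^{3/2})=\tilde O(\sqrt\theta\,\Lambda)$.

5. *Only one opposite pair,* say $a=c$. Apply Lemma 1 to the letters $b,d$, with $\mathcal A=(X_a\otimes X_a/n)_a$. If $y=2$, the Gram matrix of the rows of the flattening is a principal submatrix of the entrywise square $\Gamma\circ\Gamma$, and $\|\Gamma\circ\Gamma\|\le\|\Gamma\|$. If $y\le1$, use $\|\mathcal A\|_F\le\sqrt m$. Both cases give $\tilde O(m/n)$.

6. *Two opposite pairs.* A fourth moment of Haar entries is a sum over row and column pairings, with coefficients $O(n^{-2})$ (Collins and Śniady, 2006). Apply this to both Haar factors of $X_b$ in $\mathbb E(\operatorname{tr}X_aX_b^TX_aX_b^T)^2$. Each resulting contraction of four copies of $X_a$, or of $\Delta_b$, is at most $n^2$. The second moment is thus $O(n^{-2}\cdot n^{-4}\cdot n^4)$, and this part has expected Frobenius norm $O(m/n)$.

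7. *All labels distinct.* Lemma 1 gives $n^{-1}m^{y/2}$, times $n^{-1/2}$ for each contracted pair of legs on opposite sides. Adjacent letters have opposite homes. So there are four such pairs if $y=4$, and at least two if $y=3$. The norm is $\tilde O(m^2/n^3+m^{3/2}/n^2+m/n)=\tilde O(m/n)$.

Thus $\mu_2(X(w))=2|w|^4+\sum_a\kappa_4(X_a)|w_a|^4$, up to the claimed error. It remains to subtract $2\mu_1(X(w))^2$, which is within $\tilde O(\sqrt\theta)$ of $2|w|^4$. ∎

## Appendix C. Proofs of the main results

### C.1 Two deterministic lemmas

Let $U_0,U_1,\ldots$ be the orthonormal polynomials of the semicircle law $\sigma$ on $[-2,2]$. They satisfy $U_{2i}(0)=(-1)^i$ and $U_{2i+1}(0)=0$. The even moments of $\sigma$ are given by (3) with $\kappa_2=1$ and all other cumulants zero.

**Lemma 2.** *There is $c_0(j,\gamma)\in(0,\gamma/4)$ with the following property. If $r/n\le j/(j+1)-\gamma$, $\|X\|_2=1$ and $\|X-[X]_r\|_2\le c_0$, then $|\kappa_{2k}(X)|>2c_0$ for some $2\le k\le2j$.*

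*Proof.* Take the Christoffel polynomial $f=\frac1{j+1}\sum_{i=0}^j(-1)^iU_{2i}$. It is even, $f(0)=1$, and $\int f^2d\sigma=1/(j+1)$. In particular, $f(z)^2\ge1-Cz^2$ on $\mathbb R$.

By considering the $n-r$ smallest singular values, we see that the average of $f^2$ over all singular values of $X$ is at least $1/(j+1)+\gamma-Cc_0^2$. If the conclusion failed, (3) would make this average $1/(j+1)+O(c_0)$. This is impossible for small $c_0$. ∎

Let $p_i,q_i$, for $i\le r$, be the top left and right singular vectors of $X$. Put
$$S=\sum_ip_iq_i^T,\qquad P=I-\sum_ip_ip_i^T,\qquad Q=I-\sum_iq_iq_i^T.$$

**Lemma 3.** *Let $\mathcal U=\mathbb RX\oplus\mathcal V$, with $\|X\|_2=1$ and $\|X\|_1\le\rho$. Let $0<8\eta\le\beta\le1$ and $\|\widetilde X-X\|_2\le\eta$. Suppose that every $V\in\mathcal V$ satisfies*
$$\|PVQ\|_1\ge\beta\rho\|V\|_2,\quad|\langle S,V\rangle|\le\eta\rho\|V\|_2,\quad|\langle X,V\rangle|\le\eta\|V\|_2. \tag{11}$$
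*Then every $Z\in\mathcal U$ with $\langle Z,\widetilde X\rangle=\langle X,\widetilde X\rangle$ satisfies*
$$\|Z\|_1-\|X\|_1\ge\tfrac14\beta\rho\|Z-X\|_2-2\|X-[X]_r\|_1.$$

*Proof.* Write $Z=(1+t)X+V$. The constraint gives $|t|\le3\eta\|V\|_2$, so $\|Z-X\|_2\le2\|V\|_2$. Adding the polar part of $PZQ$ to $S$ gives a matrix of operator norm at most one. By duality,
$$\|Z\|_1\ge\langle S,Z\rangle+\|PZQ\|_1\ge\|X\|_1-2\|X-[X]_r\|_1-|t|\rho+(\beta-\eta)\rho\|V\|_2.$$
Now use $\beta-4\eta\ge\beta/2$. ∎

Changing the nonzero right-hand side of the constraint in (4) only rescales the solution. So Lemma 3 applies to (4).

### C.2 Proof of Theorem 1

We first show that $\|\pm Y(u)-X\|_2=o(1)$ for one choice of sign.

**The case $j=1$.** Put $\Lambda=\mu_2(X)\le n$. Cauchy–Schwarz gives
$$\Lambda\ge(1-\xi^2)^2n/r\ge\max\{2+\gamma,\ n/(2r)\}.$$
Hence $\kappa_4(X)\ge\max\{\gamma,\gamma\Lambda/3\}$.

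Multiply all spanning matrices by common independent Haar matrices on the left and right. This preserves $K_2$ and makes the matrices independent and bi-invariant. Normalize the Ginibre matrices and condition on their singular values. W.h.p. they all have $\kappa_4=o(1)$.

Proposition 2 now gives $K_2=\kappa_4(X)(xx^T)^{\otimes2}+o(\kappa_4(X))$ in operator norm. So step 1 selects $k=2$, and eigenvector perturbation gives $u=\pm x+o(1)$.

**The case $j\ge2$.** Here $r\ge n/2$, so $m^j\le2n/\log^Cn$. The error in Proposition 1 is therefore $o(\mu_k(X))$ for every $k\le2j$.

Suppose inductively that $|\kappa_{2i}(X)|\le2c_0$ for $2\le i<k$. By (3), $\mu_k(X)\le|\kappa_{2k}(X)|+O(1)$. If $\|K_k\|<c_0$, it follows that $|\kappa_{2k}(X)|\le2c_0$, and the induction continues. By Lemma 2, it must stop at some $k\le2j$.

At that $k$ we have $\|K_k\|\ge c_0$. So $|\kappa_{2k}(X)|\ge c_0/2$ and the error is $o(|\kappa_{2k}(X)|)$. Again $u=\pm x+o(1)$.

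**Rounding.** We check (11) for the span $\mathcal V$ of the Ginibre matrices, with $\rho=1$. Since $m=o(n^2)$, we have $\|G(v)\|_2=(1+o(1))|v|$ uniformly in real $v$. The vectors $(\langle S,G_a\rangle)_a$ and $(\langle X,G_a\rangle)_a$ have expected squared length at most $m/n^2$. This gives the last two conditions with $\eta=o(1)$.

For a fixed unit $v$, the matrix $PG(v)Q$ is Gaussian of side $n-r\ge n/(j+1)$. So $\mathbb E\|PG(v)Q\|_1\ge4\beta$ for a constant $\beta>0$. A deviation of $\beta$ has probability at most $2e^{-\beta^2n^2/2}$. A union bound over a $\beta/2$-net, of size $e^{O(m)}$, gives the first condition.

Lemma 3 now bounds the error by $8\|X-[X]_r\|_1/\beta\le8\xi/\beta$. ∎

### C.3 Proof of Theorem 2

Normalize the Ginibre matrices and condition on all singular values. Apply Proposition 2 with $\Lambda=\min\{n,3n/(\gamma r)\}$. By (5) and the Davis–Kahan theorem, $\|\Pi-\Pi_0\|=o(1)$, where $\Pi_0$ projects onto $\operatorname{span}\{x_ax_a^T:a\le s\}$. The map $\Pi_0$ is strictly feasible in step 2, since both of its sums equal $\sum_{a\le s}x_ax_a^T$.

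**Every planted direction is found.** Fix $a\le s$ and write $g=z\,x_ax_a^T+g'$, where $g'\perp x_ax_a^T$ and $z\sim N(0,1)$ is independent of $g'$. The constraints on $T$ and the case $q=1$ of the Khintchine inequality give $\|T(g')\|\le C_1\sqrt{\log n}$ with probability at least $1/2$.

Independently, $z\ge10^3C_1\sqrt{\log n}$ with probability $n^{-O(1)}$. On both events,
$$\|T(g)/z-x_ax_a^T\|\le3\cdot10^{-3}.$$
Then $(v^Tx_a)^2\ge0.99$, and $v$ is kept. With $n^C$ trials, this happens w.h.p. for every $a\le s$.

**Every kept vector gives a planted direction.** A kept $v$ has $\sum_{a\le s}(v^Tx_a)^4\ge0.9$. Hence $(v^Tx_a)^2\ge0.9$ for some $a\le s$. The matrix $\Pi_0(vv^T)$ has top eigenvector $x_a$ and spectral gap at least $0.8$. So $u=\pm x_a+o(1)$.

**Rounding.** We check (11) for all $a\le s$ at once, with $\mathcal V=\operatorname{span}\{X_b:b\ne a\}$ and $\rho=\sqrt{r/n}$. We have $\|X_a\|_1\le\rho=\|S_a\|_2$. The last two conditions follow from (9), with $\eta=o(1)$.

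For $b\ne a$, the quantity $\|P_aX_bQ_a\|_2^2$ has mean $(1-r/n)^2\ge\gamma^2$ and is $O(1)$-Lipschitz in the Haar factors of $X_b$. So all these quantities are within $o(1)$ of their means. Together with (10) for $W_a=P_a$ and $W_a'=Q_a$, this gives $\|P_aVQ_a\|_2\ge\gamma\|V\|_2/2$ on $\mathcal V$. Also,
$$\|P_aVQ_a\|_4^4\le\|V\|_4^4\le(2+\|K_2\|)\|V\|_2^4=O(n/r)\|V\|_2^4.$$
Hölder's inequality $\|W\|_1\ge\|W\|_2^3/\|W\|_4^2$ now gives the first condition with a constant $\beta$. By Lemma 3, the unique solution of (4) is a multiple of $X_a$. ∎

### C.4 Proof of Corollary 1

We may assume $\gamma\le1/4$. For $X=AB^T$, the Wishart moment formulas give
$$\mathbb E\operatorname{Tr}XX^T=n^2r,\qquad\mathbb E\operatorname{Tr}(XX^T)^2=n^4r\big(1+2r/n+O(1/n)\big).$$
The unnormalized Schatten 2- and 4-norms of $X$ are $O(\sqrt n)$-Lipschitz in $(A,B)$ on the set $\|A\|,\|B\|\le3\sqrt n$. This set has probability $1-e^{-\Omega(n)}$.

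Gaussian concentration therefore gives $\mu_2(X/\|X\|_2)=(1+o(1))(2+n/r)$ for all $m$ terms at once. So (5) holds after we normalize and condition on the singular values.

The slices of $\mathcal T$ span the same space as the $A_aB_a^T$. Theorem 2 recovers these matrices up to scaling, and a linear solve then recovers the terms. ∎

### C.5 Proof of Theorem 3

Moment matching for hidden directions is due to Diakonikolas et al. (2017). The expansion (12) follows Mao and Wein (2021), and the reduction to invariant polynomials follows Kunisky et al. (2024).

**The planted matrix.** Let $X=O\Delta O'$ with independent Haar factors. If $j=1$, give $\Delta$ exactly $r$ nonzero singular values, all equal to $\sqrt L$, where $L=n/r$.

If $j\ge2$, put $\alpha=1/j-\gamma\ge1-r/n$. Expanding in the $U_i$ shows that $f(0)^2\le j\int f^2d\sigma$ whenever $\deg f\le2j-1$. So the functional $f\mapsto\int f\,d\sigma-\alpha f(0)$ has a positive definite Hankel matrix of order $2j$. Any such functional agrees, through degree $4j-2$, with a finitely supported positive measure (Curto and Fialkow, 1991).

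Adding $\alpha\delta_0$ gives a probability measure $\nu$ that matches $\sigma$ through degree $4j-2$. For each nonzero atom $z$, give $\Delta$ the singular value $|z|$ with multiplicity $\lfloor n\nu(\{z\})\rfloor$, and fill the rest with zeros. Then $\operatorname{rank}X\le r$, $\|X\|=O(1)$, and
$$\mu_k(X)=\int z^{2k}d\sigma+O(1/n)\qquad(k<2j).$$

**Hermite expansion.** Define the Hermite tensors $H_\ell(y)$ by
$$e^{\vartheta\cdot y-|\vartheta|^2/2}=\sum_\ell \vartheta^{\otimes\ell}\cdot H_\ell(y)/\ell!.$$
Let $y$ be $\sqrt n$ times the observation. Parseval's identity gives $\operatorname{Adv}_D^2=\sum_{\ell\le D}\|\mathbb E_{\mathbb P}H_\ell(y)\|_F^2/\ell!$.

Integrating the Gaussian directions out of the generating function gives $\mathbb E_{\mathbb P}H_\ell(y)=\mathbb Eu^{\otimes\ell}\otimes\mathbb EH_\ell(\sqrt nX)$. The first factor vanishes for odd $\ell$, and its squared norm is at most $(\ell/m)^{\ell/2}$ for even $\ell$. Hence
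$$\operatorname{Adv}_D^2\le1+\sum_{\substack{2\le\ell\le D\\ \ell\text{ even}}}\Big(\frac\ell m\Big)^{\ell/2}\frac{\|\mathbb EH_\ell(\sqrt nX)\|_F^2}{\ell!}. \tag{12}$$

**Reduction to traces.** For a perfect matching $\pi$ of $\ell$ indices, let $d_\pi$ be the corresponding product of Kronecker deltas, multiplied by $n^{-\ell/4}$. By orthogonal invariant theory, $\mathbb EH_\ell(\sqrt nX)$ lies in the span of the tensors $d_\pi\otimes d_{\pi'}$.

The Gram matrix of the $d_\pi$ has unit diagonal and nonnegative entries. Its row sums are $\prod_{0\le i<\ell/2}(1+2i/n)\le e^{1/4}$, so its least eigenvalue is at least $1/2$. There are at most $\ell!$ pairs $(\pi,\pi')$. Therefore
$$\|\mathbb EH_\ell(\sqrt nX)\|_F^2/\ell!\le4\max_{\pi,\pi'}h_{\pi,\pi'}^2,\qquad h_{\pi,\pi'}=H_\ell(\sqrt n\Delta)\cdot(d_\pi\otimes d_{\pi'}). \tag{13}$$

The number $h_{\pi,\pi'}$ is a Wick-ordered product of traces of powers of $XX^T$, of total degree $\ell$. Explicitly, it is a sum over the partial pairings of the $\ell$ factors, with each pair contracted by (7) and given a minus sign. We group the traces according to the connected components formed by the pairs.

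**One component.** Consider a group of $b$ traces of total degree $2k$, connected by $p$ pairs. A spanning tree of $b-1$ pairs merges these traces into one. Each further pair creates at most one more trace. So each diagram is at most $n^{2-b}$ times a product of normalized moments, in absolute value.

We claim that the sum of the connected diagrams is at most $C^km_*^{k/2}$ times their number.

For $j=1$, the product of moments is at most $L^{k-1}$, and $m_*=nL\ge L^2$. This proves the claim for $b\ge2$. For $b=1$ and $k\ge2$, use $nL^{k-1}=m_*L^{k-2}\le m_*^{k/2}$. For $b=k=1$, the sum is $\operatorname{Tr}XX^T-n=0$.

For $j\ge2$, the product of moments is at most $C^k$. This proves the claim for $b\ge2$. It also covers $b=1$ and $k\ge2j$, because $n\le m_*^j$.

There remains the case $b=1$ and $k<2j$. The sum is then $n\,\phi_k(\mu_1,\ldots,\mu_k)$ plus a polynomial in the moments with bounded coefficients, where the polynomial $\phi_k$ does not depend on $n$. For a Ginibre matrix this Wick-ordered trace has mean zero. Letting $n\to\infty$ shows that $\phi_k$ vanishes at the moments of $\sigma$. The moments of $X$ are within $O(1/n)$ of those, so the sum is $O(1)$. This proves the claim.

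**Conclusion.** There are at most $2^\ell\ell^{\ell/2}$ partial pairings. Multiplying over components and summing over groupings gives $h_{\pi,\pi'}^2\le(C\ell)^\ell m_*^{\ell/2}$. By (12) and (13),
$$1\le\operatorname{Adv}_D^2\le1+4\sum_{i\ge1}\big(CD^3m_*/m\big)^i=1+o(1).\qquad∎$$
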